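# The Limits of Relevant-Work Lower Bounds on M/G/k Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal mean response time of the preemptive M/G/k queue with known job sizes is unknown. Wang and Grosof lower bound it by bounding mean relevant work at each size threshold, over all stable policies, and integrating with the WINE identity.

We determine how far this framework can go. For every job size distribution and every load $\rho<1$, no bound of this form closes more than a fraction $40/(k(1-\rho)^2)$ of the gap between the mean service time and the optimum. At fixed load, as $k\to\infty$, the best fraction over all distributions is asymptotic to $\gamma(\rho)/k$, and we find $\gamma(\rho)$ in closed form. We also give two lower bounds from outside the framework. On explicit instances they exceed every response time bound inside it by more than 10%, for $k=2,\dots,5$ and for all large $k$.

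## 1. Introduction

A lower bound on mean response time tells a system designer how much a better scheduler could still gain. With one server the exact answer is known, because Shortest Remaining Processing Time (SRPT) is optimal [2]. With $k$ servers, SRPT is optimal in heavy traffic under a tail condition [3, 4], but it can be strictly improved at every fixed load [5].

Wang and Grosof [1] approach the optimum from below. They use the Work Integral Number Equality (WINE) of [4], which writes mean response time as an integral of mean relevant work over size thresholds. At each threshold they prove a bound valid for all policies, and they integrate these bounds. Their MixEx, ISQ and ISQ-Recycling bounds all have this form. For exponential sizes and $k\le5$, the last closes about 60% of the gap to simulated SRPT at the most favorable load. They leave the behavior for large $k$ open. Since each of their refinements sharpens the bound at a single threshold, we ask:

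> *If the best possible bound were known at every threshold, how close would the result be to the optimum?*

### 1.1 Challenges in analyzing the framework

To limit all bounds of this form, we must build a good policy for each threshold. We must also analyze it very accurately. At fixed load, the optimum exceeds the mean service time by an amount exponentially small in $k$. Our error must be smaller than this by a further factor of $k$, uniformly over distributions, and it must be integrable over thresholds.

### 1.2 Our contributions

We call the best bound the framework can produce the *WINE ceiling*, and we prove the following.

- For every $k$, load and distribution, the ceiling accounts for at most a fraction $40/(k(1-\rho)^2)$ of the optimal mean waiting time.
- At fixed load and as $k\to\infty$, we find the exact coefficient of $1/k$ in this fraction. Deterministic sizes maximize the coefficient, and it is zero for unbounded sizes.
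- For every $k\ge2$, there are instances on which the ceiling misses the optimal response time by a constant factor.

The cause is that each threshold may use its own policy. When more than $k$ jobs are present, some job must wait. A policy tuned to one threshold can choose the waiting job so that this threshold barely registers the delay. Under any single policy, WINE would record the delay at other thresholds.

### 1.3 Improvement upon prior results

Our upper bounds cover all three bounds of [1], as well as any future sharpening of their relevant work estimates. We also pass the ceiling. An elementary *overflow bound* accounts for at least a fraction $1-3/(k(1-\rho)^2)$ of the optimal waiting time. It therefore beats the entire framework, for every distribution, once $k(1-\rho)^2>43$. A second bound, the *drought bound*, beats the framework by a constant factor on instances with many servers and very high load.

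### 1.4 Outline of paper

- Sections 2 and 3 cover prior work and the model.
- Section 4 states the results.
- Section 5 proves the overflow and drought bounds.
- Section 6 bounds the ceiling in terms of a fluid queue.
- Sections 7 and 8 analyze that queue, for finite $k$ and in the limit.
- Section 9 constructs the constant-factor instances.
- Section 10 gives numerical values and discusses scope.

## 2. Prior Work

### 2.1 Lower bounds for multiserver scheduling

Heavy-traffic optimality proofs compare against a single pooled server [3, 4], as does recent work on generalized switches [6]. For the M/G/k, the pooled bound holds threshold by threshold, so it lies below the ceiling. We know of no earlier study of the ceiling itself. The overflow bound is a direct comparison with the M/G/∞ queue, and we claim no novelty for the inequality.

### 2.2 Minimizing total work

Serving the longest jobs first is the level algorithm of Muntz and Coffman [8]. Hong and Leung [9] show that preemptive makespan can be minimized online. Lemma 6.1(a) is a workload version of these ideas.

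### 2.3 Fluid queues

Fluid queues with many sources are classical [10], and their small-buffer large deviations are known to be insensitive [11]. Dominici and Knessl [12] treat the small-buffer region for Markov sources by matched asymptotics. The Bessel modes in their expansion also underlie our Appendix A. Lemma 8.1 follows the method of directionally convex ordering [13, 14]. We need estimates that are uniform over size distributions, so we prove what we use.

## 3. Model

### 3.1 Queueing model and notation

There are $k\ge2$ servers of speed 1. The speed-$1/k$ convention of [1] differs only by a rescaling of sizes. Jobs arrive as a Poisson process of rate $\lambda$, with i.i.d. sizes $S>0$ that are known on arrival. Put
$$a=\lambda \mathbb E[S]=k\rho,\qquad \varepsilon=1-\rho>0,\qquad \Delta=k-a .$$

A policy gives each job present a service rate $\sigma_j\in[0,1]$, with $\sum_j\sigma_j\le k$. It may idle, randomize and keep auxiliary state, but it cannot see future arrivals. A policy is *stable* if it has a stationary regime in which every job completes. All infima are over stable policies, and all expectations are in steady state.

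Let $T^\pi$ be the response time under policy $\pi$, and let $T^{\rm OPT}=\inf_\pi\mathbb E[T^\pi]$. The *relevant work* $W_x^\pi$ is the sum of those remaining sizes that are less than $x$.

Fractional rates change none of our infima. Cut time into slots of length $\delta$ with a uniform phase. In each slot, reproduce the previous slot's fractional service using whole servers, by McNaughton's rule [7]. Each job reaches each remaining size between $0$ and $2\delta$ later. So $\mathbb E[T]$ grows by at most $2\delta$, and $\mathbb E[W_x]$ by at most $2\lambda x\delta$.

Write $S_{\bar x}=\min\{S,x\}$ and $a_x=\lambda\mathbb E[S_{\bar x}]$. Let $s_{\max}\le\infty$ be the essential supremum of $S$. Let $p_n=e^{-a}a^n/n!$ and
$$\Pi(u)=\mathbb E[(\mathrm{Poisson}(u)-k)^+].$$
We often use
$$\int_0^\infty \frac{\min\{s,x\}^2}{x^2}\,dx=2s. \tag{3.1}$$

### 3.2 The WINE ceiling

WINE [4] states that $\lambda\mathbb E[T^\pi]=\int_0^\infty \mathbb E[W_x^\pi]\,x^{-2}dx$ for every policy.

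**Definition 3.1.** The *WINE ceiling* and its *share* are
$$L^*=\frac1\lambda\int_0^\infty\frac{\inf_\pi\mathbb E[W_x^\pi]}{x^2}\,dx,\qquad \phi(k,\rho,S)=\frac{L^*-\mathbb E[S]}{T^{\rm OPT}-\mathbb E[S]} .$$

Every bound in the framework of [1] is at most $L^*$, and $L^*\le T^{\rm OPT}$.

Wang and Grosof measure a bound $L$ by its Uncertainty Improvement Ratio (UIR), which is $(L-T_{\rm lower})/(T_{\rm upper}-T_{\rm lower})$. If $\mathbb E[S]\le T_{\rm lower}\le L\le L^*$ and $T_{\rm upper}\ge T^{\rm OPT}$, then the UIR is at most $\phi$.

We work with the scaled waiting times
$$Q^\pi=\lambda\mathbb E[T^\pi]-a,\qquad Q^{\rm OPT}=\lambda T^{\rm OPT}-a,\qquad Q^*=\lambda L^*-a ,$$
so that $\phi=Q^*/Q^{\rm OPT}$.

### 3.3 Auxiliary fluid queue

Consider a stationary M/G/∞ queue with sizes $Y>0$ and arrival rate $u/\mathbb E[Y]$, where $u<k$. Let $N(t)$ be its number of jobs and $W^\infty(t)$ its work. The process $N$ is reversible, and $N(t)$ is Poisson with mean $u$. Given $N(0)$, the remaining sizes are i.i.d. copies of a variable $R$ with density $\mathbb P(Y>s)/\mathbb E[Y]$.

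Define
$$B(t)=\sup_{s\le t}\int_s^t(N(v)-k)\,dv,\qquad X(t)=\int_0^t(N(v)-k)\,dv .$$
Thus $B$ is the backlog of a fluid queue with inflow $N$ and capacity $k$. Put
$$F(u,Y)=\mathbb E[B(0)]=\mathbb E\Big[\sup_{t\ge0}X(t)\Big],\qquad F_\tau(u,Y)=\mathbb E\Big[\max_{0\le t\le\tau}X(t)\Big].$$
Both are nondecreasing in $u$, and $F_\tau(u,mY)=mF_{\tau/m}(u,Y)$.

If $Y\le y$, then $X(t)+kt$ is at most the work arriving in $[-y,t]$. So $B$ has finite moments when $Y$ is bounded. Finally, set
$$\mu=\mu(Y)=\mathbb E[Y^2]/\mathbb E[Y],\qquad f(x)=F(a_x,S_{\bar x}).$$

## 4. Main Results

**Theorem 4.1.** For all $k\ge2$, $\rho\in(0,1)$ and $S$,
$$\phi(k,\rho,S)\le\frac{40}{k(1-\rho)^2}.$$
If $S$ is fixed and unbounded, then $\sup_{\rho}\,k(1-\rho)^2\phi(k,\rho,S)\to0$ as $k\to\infty$.

*Proof deferred to Section 7.1.*

For exponential sizes, for example, the share tends to zero even when $1-\rho$ is of order $k^{-1/2}$. The next theorem shows that the order $1/k$ is correct and identifies the constant.

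**Theorem 4.2.** Fix $\rho\in(0,1)$. Let $\xi\in(0,1)$ solve $\xi e^{1-\xi}=\rho\, e^{2(1-\rho)/(1+\rho)}$, and let
$$\gamma(\rho)=\frac{(1-\rho)^{5/2}}{\rho\,(1+\rho)^{3/2}}\cdot\frac{\xi}{(1-\xi)^3}.$$
Then
$$\lim_{k\to\infty}k\,\sup_S\phi(k,\rho,S)=\gamma(\rho).$$
For each fixed $S$, $\ \lim_{k\to\infty}k\,\phi(k,\rho,S)=\gamma(\rho)\,\mathbb E[S]/s_{\max}$.

We next give two bounds from outside the framework. Let $V_\tau=\sum_j\min\{S_j,\tau-t_j\}$, summed over the jobs with arrival times $t_j\in(0,\tau]$.

**Theorem 4.3.** For all $k\ge2$, $\rho\in(0,1)$ and $S$, the following hold.

(a) *Overflow bound.*
$$Q^{\rm OPT}\ \ge\ \Pi(a)\ \ge\ \Big(1-\frac{3}{k(1-\rho)^2}\Big)Q^{\rm OPT}.$$

(b) *Drought bound.* For every $\tau>0$ and every stable policy with $Q^\pi<\infty$,
$$\mathbb E\Big[\Big(\Delta-Q^\pi+\frac{\mathbb E[V_\tau]-V_\tau}{\tau}\Big)^+\Big]\le\Delta .$$

*Proof deferred to Section 5.*

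The left side in (b) is nonincreasing in $Q^\pi$, so (b) is a lower bound on $Q^\pi$.

**Theorem 4.4.**

(a) Fix $k\ge2$ and $\rho<1-1/k$. Let $S$ have density proportional to $s^{-2}$ on $[1,H]$. As $H\to\infty$,
$$\phi\to0\qquad\text{and}\qquad\liminf\ T^{\rm OPT}/L^*\ge1+\Pi(a)/a .$$

(b) Fix $r<(e+4)/6=1.1197\ldots$. For all large $k$, there are a bounded $S$ and a load $\rho=1-e^{-\Theta(k)}$ such that $T^{\rm OPT}\ge rL^*$.

*Proof deferred to Section 9.*

Together, (a) and (b) give a single constant $r_0>1$ such that every $k\ge2$ has an instance with $T^{\rm OPT}\ge r_0L^*$.

### 4.1 Proof outline

We show that one policy per threshold achieves $Q^*\le\int_0^\infty f(x)x^{-2}dx$. A Chernoff bound, conditioned on the current value of $N$, then bounds $f(x)$ by a small multiple of $\Pi(a_x)$. Since $Q^{\rm OPT}\ge\Pi(a)$, this gives Theorem 4.1. For Theorem 4.2 we reduce to exponential sizes, where $N-k$ converges to a random walk. For Theorem 4.4 we spread load over many size scales, so that each threshold sees little contention.

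## 5. Lower Bounds Without WINE

In this section we prove Theorem 4.3. The mean total service rate is $a$, so Little's law gives
$$Q^\pi=\mathbb E\Big[\sum_j(1-\sigma_j)\Big]. \tag{5.1}$$

*Proof of (a).* Every job present in the M/G/∞ queue with the same arrivals is also present under $\pi$. Hence the sum in (5.1) is at least $(N-k)^+$, and $Q^\pi\ge\Pi(a)$.

For the second inequality, give each job the rate $\min\{1,k/n\}$ when $n$ jobs are present. This is a symmetric queue, so its number of jobs has the M/M/k distribution [15, §3.3]. The normalizing constant of that distribution is at least $e^a$, so $k+j$ jobs are present with probability at most $p_k\rho^j$. Therefore $Q^{\rm OPT}\le p_k\rho/\varepsilon^2$. On the other hand,
$$\Pi(a)=p_k\sum_{j\ge1}j\rho^j\prod_{i=1}^j\frac{k}{k+i}\ \ge\ p_k\sum_{j\ge1}j\rho^j\Big(1-\frac{j(j+1)}{2k}\Big)=\frac{p_k\rho}{\varepsilon^2}\Big(1-\frac{1+2\rho}{k\varepsilon^2}\Big).\qquad\square$$

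In particular, for fixed $\rho$ and $k\to\infty$, uniformly in $S$,
$$Q^{\rm OPT}\sim\Pi(a)\sim p_k\rho/\varepsilon^2 . \tag{5.2}$$

*Proof of (b).* Let $r_j$ be the remaining sizes at time 0, and let $A=\sum_j\min\{r_j,\tau\}$. Split each term of $A$ using the weights $1-\sigma_j$ and $\sigma_j$. By (5.1) and Campbell's formula,
$$\mathbb E[A]\le\tau Q^\pi+\lambda\,\mathbb E\int_0^S\min\{r,\tau\}\,dr=\tau Q^\pi+a\tau-\mathbb E[V_\tau].$$
The equality uses $\int_0^s\min\{r,\tau\}dr+\int_0^\tau\min\{s,v\}dv=s\tau$.

At most $A+V_\tau$ work can be done in $(0,\tau]$, and the unused capacity in that interval has mean $\Delta\tau$. The variables $A$ and $V_\tau$ are independent, so Jensen's inequality gives
$$\Delta\tau\ge\mathbb E[(k\tau-A-V_\tau)^+]\ge\mathbb E[(k\tau-\mathbb E[A]-V_\tau)^+].$$
Substituting the bound on $\mathbb E[A]$ completes the proof. $\square$

## 6. A Policy for Each Threshold

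Longest Remaining Processing Time (LRPT) assigns servers in decreasing order of remaining size, and tied jobs share equally. Under LRPT, if one job has at least as much remaining size as another, it continues to do so.

**Lemma 6.1.** Feed $k$ servers with the arrivals of Section 3.3, where $Y$ is bounded. Let $W$ be the total work.

(a) Every policy has $W\ge W^\infty+B$. LRPT is stable and attains equality.

(b) $F(u,Y)\le u\mu/(2(k-u))$.

*Proof.* (a) For $s\le t$, let $A(s,t)$ be the work arriving in $(s,t]$. No job is served faster than in the M/G/∞ queue, so
$$W(t)\ge W^\infty(s)+A(s,t)-k(t-s)=W^\infty(t)+\int_s^t(N(v)-k)\,dv .$$
Taking the supremum over $s$ proves the inequality.

The process $W^\infty+B$ vanishes after a long enough gap in arrivals. By ergodicity, it vanishes at arbitrarily early times. Start LRPT empty at such a time.

Suppose a job ever receives a rate below 1. At that moment at least $k$ other jobs are at least as long, and they remain as long as it does. So whenever fewer than $k$ jobs are present, each has been served at rate 1 since arrival, and $W=W^\infty$.

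Thus $W-W^\infty$ is continuous and nonnegative, with derivative $N-k+I$. Here the unused capacity $I\ge0$ is positive only when $W-W^\infty=0$. These conditions characterize the reflection of $X$ at zero, so $W-W^\infty=B$. In particular, LRPT empties at every zero of $W^\infty+B$, which defines its stationary version.

(b) Under LRPT, $I=(k-N)^+\mathbf 1\{B=0\}$ and $\mathbb E[I]=k-u$. Rate conservation [17] for $W^2$ gives
$$(k-u)\mathbb E[W]=u\mu/2+\mathbb E[IW^\infty].$$
Adding an arrival can only decrease $I$ and increase $W^\infty$. The Harris inequality for Poisson processes [18, Ch. 20] therefore gives $\mathbb E[IW^\infty]\le(k-u)\mathbb E[W^\infty]$. Now use $B=W-W^\infty$. $\square$

**Proposition 6.2.** For every $S$,
$$0\le Q^*\le\int_0^\infty\frac{f(x)}{x^2}\,dx .$$
If $S$ is bounded, then also $Q^*\ge F(a,S)/s_{\max}$.

*Proof.* Service rates are at most 1, so $\mathbb E[W_x^\pi]\ge\lambda\mathbb E[S_{\bar x}^2]/2$. By (3.1), this baseline contributes exactly $a$ to $\lambda L^*$. For $x>s_{\max}$ all work is relevant, and Lemma 6.1(a) adds $F(a,S)$ to the baseline. This proves both lower bounds.

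For the upper bound it suffices to show that
$$\inf_\pi\mathbb E[W_x^\pi]\le\lambda\mathbb E[S_{\bar x}^2]/2+f(x). \tag{6.1}$$
Fix $x$ and $0<\delta<\Delta/x$. The policy has three parts.

1. A *core* runs LRPT on all $k$ servers. It receives the jobs of size at most $x$ when they arrive. It also receives *tokens* of size $x$ from an independent Poisson clock of rate $\lambda\mathbb P(S>x)+\delta$. Let $I(t)$ be the capacity that the core leaves unused.
2. Each job larger than $x$ joins one of $k$ first-come first-served *lanes*, chosen uniformly at random. Each lane works at rate $I(t)/k\le1$. A job leaves its lane and *parks* when its remaining size equals $x$.
3. When a token is issued, the oldest parked job takes its place in the core. If no job is parked, the token is a dummy, and the capacity given to it is wasted.

The core has Poisson input with offered load $a_x+\delta x<k$. So $I$ is stationary and ergodic, with mean
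$$k-a_x-\delta x>\lambda\mathbb E[(S-x)^+].$$
Each lane thus has more capacity than input. Also, tokens are issued faster than jobs park. Loynes' construction [16], applied to the lanes and then to the parked queue, shows that the policy is stable.

Every relevant job is in the core, so $W_x$ is at most the core's work. By Lemma 6.1(a), that work equals $W^\infty+B$ for the core's input. Now let $\delta\downarrow0$ by thinning the clock. The input decreases to a rate-$\lambda$ stream with sizes $S_{\bar x}$, and dominated convergence gives (6.1). $\square$

## 7. Bounding the Mean Backlog

In this section $Y$ is bounded, and $g(t)=\mathbb E[\min\{R,t\}]/t$.

**Lemma 7.1.** If $z>1$ and $0<K\le k-uz$, then for every $\tau\ge0$,
$$F(u,Y)-F_\tau(u,Y)\le\mathbb E\big[(N-k)^+z^{N-k}\big]\int_\tau^\infty\Big[1+\Big(1-\frac1z\Big)\Big(\frac1{g(t)}-1\Big)\Big]^{-K}dt .$$

*Proof.* The running maximum of $X$ grows at rate at most $(N(t)-k)^+\mathbf 1\{X(t)\ge0\}$. Reversing time on $[0,t]$ gives
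$$F-F_\tau\le\int_\tau^\infty\mathbb E\big[(N(0)-k)^+\mathbf 1\{X(t)\ge0\}\big]\,dt . \tag{7.1}$$

Fix $t>0$. Choose $\theta>0$ so that $U=\theta\min\{R,t\}$ satisfies $\mathbb E[e^U]=z$. Given $N(0)=n$, the initial jobs contribute $n\ln z$ to the log moment generating function of $\int_0^tN$ at $\theta$. The later arrivals contribute
$$\frac{u}{\mathbb E[Y]}\int_0^t\mathbb E\big[e^{\theta\min\{Y,v\}}-1\big]dv=u\int_0^t\theta(t-s)e^{\theta s}\,\frac{\mathbb P(Y>s)}{\mathbb E[Y]}\,ds=u\,\mathbb E[(\theta t-U)e^U].$$
By Jensen's inequality, $\mathbb E[Ue^U]\ge z\ln z$. So the last expression is at most $uz(\theta t-\ln z)$, and Chernoff's bound gives
$$\mathbb P(X(t)\ge0\mid N(0)=n)\le z^{\,n-k}\,(e^{\theta t}/z)^{-(k-uz)} .$$
Convexity of the exponential on $[0,\theta t]$ gives $z\le1+(e^{\theta t}-1)g(t)$. Equivalently,
$$e^{\theta t}/z\ge1+(1-1/z)(1/g(t)-1).$$
The right side is at least 1, so we may replace the exponent $k-uz$ by $K$. Substitute into (7.1). $\square$

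Two facts about $R$ let us remove the dependence on the shape of $Y$:
$$g(t)\le\frac{2\mu}{2\mu+t},\qquad \mathbb P(R\le t)\ge\frac{t}{t+\mu}. \tag{7.2}$$
To prove them, note that $R$ is uniform on $[0,\hat Y]$, where the size-biased variable $\hat Y$ has mean $\mu$. Given $\hat Y=y$, the mean of $\min\{R,t\}/t$ is $1-t/(2y)$ if $t\le y$, and $y/(2t)$ otherwise. In both cases it is at most $2y/(2y+t)$, which is concave in $y$. Likewise $\min\{1,t/y\}\ge t/(t+y)$, which is convex in $y$. Jensen's inequality gives (7.2).

**Lemma 7.2.** If $u\le k\rho$ and $k\varepsilon\ge40$, then for every $\tau\ge0$,
$$F(u,Y)-F_\tau(u,Y)\le\frac{20\,\mu\,\Pi(u)}{k\varepsilon^2}\Big(1+\frac{\varepsilon\tau}{8\mu}\Big)^{-k\varepsilon/2}.$$

*Proof.* Take $1/z=1-\varepsilon/4$ and $K=3k\varepsilon/4$. Then $1-\rho z=3\varepsilon z/4$, so $K\le k-uz$.

The ratio $\mathbb P(N=k+j)/\rho^j$ decreases in $j\ge0$, while $z^j$ increases. Hence
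$$\frac{\mathbb E[(N-k)^+z^{N-k}]}{\Pi(u)}\le\frac{\sum_j j(\rho z)^j}{\sum_j j\rho^j}=\frac{16}{9z}\le\frac{16}9 .$$
By (7.2), the integral in Lemma 7.1 is at most
$$\int_\tau^\infty\Big(1+\frac{\varepsilon t}{8\mu}\Big)^{-K}dt=\frac{8\mu}{\varepsilon(K-1)}\Big(1+\frac{\varepsilon\tau}{8\mu}\Big)^{-(K-1)} .$$
Finally, $K-1\ge0.725\,k\varepsilon$ and $(16/9)(8/0.725)<20$. $\square$

### 7.1 Proof of Theorem 4.1

If $k\varepsilon<40$, then $k\varepsilon^2<\min\{40,1600/k\}$. For these loads both claims follow from $\phi\le1$. So assume $k\varepsilon\ge40$.

Let $\alpha_x=a_x/a$. For $n>k$, the Poisson probabilities of $n$ at means $a_x$ and $a$ have ratio
$$\alpha_x^ne^{(1-\alpha_x)a}\le\alpha_x(\alpha_xe^{1-\alpha_x})^k.$$
The same bound therefore holds for $\Pi(a_x)/\Pi(a)$.

Define the measure
$$\nu(dx)=\frac{\mathbb E[S_{\bar x}^2]}{\mathbb E[S]\,x^2}\,dx=\frac{\alpha_x\,\mu(S_{\bar x})}{x^2}\,dx,$$
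which has total mass 2 by (3.1). Lemma 7.2 with $\tau=0$ gives
$$\frac{k\,f(x)}{\Pi(a)\,x^2}\,dx\le\frac{20}{\varepsilon^2}\,(\alpha_xe^{1-\alpha_x})^k\,\nu(dx). \tag{7.3}$$
By Proposition 6.2 and Theorem 4.3(a),
$$k\varepsilon^2\phi\le20\int_0^\infty(\alpha_xe^{1-\alpha_x})^k\,\nu(dx)\le40 .$$
This integral does not depend on $\rho$. If $S$ is unbounded, then $\alpha_x<1$ for every $x$, and the integral tends to 0 by dominated convergence. $\square$

## 8. The Many-Server Limit

Throughout this section $\rho$ is fixed and $a=k\rho$. We begin with a comparison over a finite horizon.

**Lemma 8.1.** Let $Y_0,Y_1$ have finite means and residuals $R_0,R_1$. If $\mathbb P(R_0\le s)\ge\mathbb P(R_1\le s)$ for all $s\le\tau$, then $F_\tau(u,Y_0)\le F_\tau(u,Y_1)$.

*Proof.* For a path $\eta$, let $\Phi(\eta)=\max_{0\le t\le\tau}\int_0^t\eta$. For $\eta_1,\eta_2\ge0$,
$$\Phi(\eta+\eta_1+\eta_2)+\Phi(\eta)\ge\Phi(\eta+\eta_1)+\Phi(\eta+\eta_2). \tag{8.1}$$
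Indeed, if $t_1,t_2$ attain the maxima on the right, evaluate the terms on the left at $\max\{t_1,t_2\}$ and $\min\{t_1,t_2\}$.

Define
$$\psi_\eta(s)=\int_{\mathbb R}\big[\Phi(\eta+\mathbf 1_{[v,v+s]})-\Phi(\eta)\big]dv.$$
This function is Lipschitz, vanishes at 0, and is affine for $s\ge\tau$. Apply (8.1) to the path $\eta+\mathbf 1_{[v,v+s]}$, with $\eta_1=\mathbf 1_{[v-h,v]}$ and $\eta_2=\mathbf 1_{[v+s,v+s+h]}$, and integrate over $v$. This shows that $\psi_\eta$ is midpoint convex, hence convex.

Let $\lambda_i=u/\mathbb E[Y_i]$. Using right derivatives,
$$\lambda_i\mathbb E[\psi_\eta(Y_i)]=u\,\mathbb E[\psi_\eta'(\min\{R_i,\tau\})].$$
Hence $D(\eta):=\lambda_1\mathbb E[\psi_\eta(Y_1)]-\lambda_0\mathbb E[\psi_\eta(Y_0)]\ge0$.

Now let sizes $Y_0$ arrive at rate $(1-p)\lambda_0$ and sizes $Y_1$ at rate $p\lambda_1$. The service intervals that meet $[0,\tau]$ form a Poisson process of finite total intensity, and each changes $\Phi$ by at most $\tau$. Differentiating in the intensity [18, Ch. 19] gives
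$$\frac{d}{dp}\mathbb E[\Phi(N-k)]=\mathbb E[D(N-k)]\ge0.\qquad\square$$

Let $Z$ be the random walk on $\mathbb Z$ with up-rate $\rho$ and down-rate 1. Write $\mathbb E_j$ for expectation given $Z(0)=j$, and put
$$\gamma_M=\frac{\varepsilon^2}{\rho}\sum_{j\in\mathbb Z}\rho^j\,\mathbb E_j\Big[\max_{0\le t\le M}\int_0^tZ\Big].$$
We prove the next lemma in Appendix A.

**Lemma 8.2.** $\gamma_M\uparrow\gamma(\rho)$ as $M\to\infty$.

**Proposition 8.3.** As $k\to\infty$:

(a) $\limsup_k\ \sup_Y\ \dfrac{kF(a,Y)}{\mu(Y)\Pi(a)}\le\gamma(\rho)$, where the supremum is over bounded $Y$.

(b) For each fixed bounded $Y$, $\ kF(a,Y)/\Pi(a)\to\gamma(\rho)\,\mathbb E[Y]$.

*Proof.* Let $\mathcal E$ be exponential with mean 1. We first show that for all $M,m>0$,
$$kF_{M/k}(a,m\mathcal E)/\Pi(a)\to m\,\gamma_{M/m}. \tag{8.2}$$
By scaling, take $m=1$. The chain $Z_k(t)=N(t/k)-k$ has up-rate $\rho$ and down-rate $1+Z_k/k$. From any fixed initial state it converges in law to $Z$ on $[0,M]$. Moreover,
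$$\frac{kF_{M/k}(a,\mathcal E)}{p_k}=\sum_{j\ge-k}\frac{p_{k+j}}{p_k}\,\mathbb E_j\Big[\max_{0\le t\le M}\int_0^tZ_k\Big].$$
For $j$ of either sign, $p_{k+j}/p_k$ is at most $\rho^j$ and tends to $\rho^j$. The maximum is at most $M(j+J)^+$, where $J\sim\mathrm{Poisson}(\rho M)$ counts the upward jumps. Since $\sum_j\rho^j\mathbb E[(j+J)^+]<\infty$, dominated convergence and (5.2) give (8.2).

Now set $\tau=M/k$. By Lemma 7.2, uniformly over bounded $Y$ with a given value of $\mu$,
$$\limsup_k\frac{k\,(F(a,Y)-F_\tau(a,Y))}{\Pi(a)}\le\frac{20\mu}{\varepsilon^2}\,e^{-\varepsilon^2M/(16\mu)} . \tag{8.3}$$

(a) Scale so that $\mu=1$, and fix $m>1$. Suppose $1+\tau\le m$. Then (7.2) gives $\mathbb P(R\le s)\ge s/m\ge1-e^{-s/m}$ for $s\le\tau$. By Lemma 8.1, $F_\tau(a,Y)\le F_\tau(a,m\mathcal E)$. Apply (8.2) and (8.3), then let $M\to\infty$ and $m\downarrow1$.

(b) Fix $0<m_-<\mathbb E[Y]<m_+$. As $s\downarrow0$, $\mathbb P(R\le s)\sim s/\mathbb E[Y]$. So for large $k$, Lemma 8.1 gives
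$$F_\tau(a,m_-\mathcal E)\le F_\tau(a,Y)\le F_\tau(a,m_+\mathcal E).$$
Apply (8.2) and (8.3), then let $M\to\infty$ and $m_\pm\to\mathbb E[Y]$. $\square$

### 8.1 Proof of Theorem 4.2

By (5.2), we may replace $\phi$ by $Q^*/\Pi(a)$.

*Fixed $S$.* If $S$ is unbounded, Theorem 4.1 gives the limit 0. If $S$ is bounded, Proposition 6.2 gives
$$0\le Q^*-\frac{F(a,S)}{s_{\max}}\le\int_0^{s_{\max}}\frac{f(x)}{x^2}\,dx .$$
For $x<s_{\max}$ we have $\alpha_x<1$, so by (7.3) the integral is $o(\Pi(a)/k)$. Proposition 8.3(b) now gives the stated limit.

*Supremum over $S$.* Deterministic sizes give the lower bound. For the upper bound, fix $\delta\in(0,1)$. Given $S$, choose $x_0$ with $\alpha_{x_0}=1-\delta$. By (7.3), the thresholds $x\le x_0$ contribute at most
$$40\,\varepsilon^{-2}\big((1-\delta)e^\delta\big)^k=o(1)$$
to the upper bound on $kQ^*/\Pi(a)$.

For $x>x_0$, Proposition 8.3(a) gives, uniformly in $S$ and $x$,
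$$kf(x)\le kF(a,S_{\bar x})\le(\gamma(\rho)+o(1))\,\mu(S_{\bar x})\,\Pi(a).$$
Also $\int_{x_0}^\infty\min\{s,x\}^2x^{-2}dx\le s+(s-x_0)^+$, so $\nu((x_0,\infty))\le1+\delta$. Hence
$$\int_{x_0}^\infty\frac{\mu(S_{\bar x})}{x^2}\,dx\le\frac{1+\delta}{1-\delta}.$$
Let $k\to\infty$ and then $\delta\downarrow0$. $\square$

## 9. Constant-Factor Gaps

Both parts of Theorem 4.4 use a *Pareto stream*: a Poisson stream whose sizes have density proportional to $s^{-2}$ on $[1,H]$. If its offered load is $a_1$, then its jobs of size greater than $s$ arrive at rate at most
$$\frac{a_1}{\ln H}\min\{1,1/s\}\,\mathbf 1\{s<H\}. \tag{9.1}$$

### 9.1 Proof of Theorem 4.4(a)

Since $a<k-1$, we can choose $z>1$ with $K:=k-az>1$. Constants $C$ below depend only on $k,a,z$.

For $u\le a$, we have $\mathbb E[(N-k)^+z^{N-k}]\le Cu^{k+1}\le Cu^K$. The bracket in Lemma 7.1 is at least $(1-1/z)/g(t)$. Taking $Y=S_{\bar x}$ and $\tau=0$ therefore gives
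$$f(x)\le C\int_0^\infty(a_xg(t))^K\,dt .$$

By (9.1),
$$a_x\mathbb P(R>s)=\lambda\mathbb E[(S_{\bar x}-s)^+]\le\frac{a\min\{1,x\}}{\ln H}\,\ln^+(x/s).$$
Averaging over $s\in[0,t]$ gives
$$a_xg(t)\le \frac{a\min\{1,x\}}{\ln H}\,\kappa(t/x),$$
where $\kappa(v)=1+\ln(1/v)$ for $v\le1$ and $\kappa(v)=1/v$ for $v>1$. Since $K>1$, the function $\kappa^K$ is integrable. Hence
$$f(x)\le Cx\min\{1,x\}^K(\ln H)^{-K}.$$

Use this bound for $x\le H$, and use $f(x)=f(H)$ for $x>H$. Proposition 6.2 then gives $Q^*=O((\ln H)^{1-K})\to0$. Both claims follow from $Q^{\rm OPT}\ge\Pi(a)$. $\square$

### 9.2 Proof of Theorem 4.4(b)

Choose $0<d<2/e-1/2$ and $\beta>3/e-1$ with $(1+d)/(1+\beta)>r$. This is possible because $(1/2+2/e)/(3/e)=(e+4)/6$.

Let $\Delta=e^{-\beta k}$. Jobs of size 1 arrive at rate $\lambda_0=k-\sqrt k$. Add an independent Pareto stream with offered load $a_1=\sqrt k-\Delta$. The total offered load is $a=k-\Delta$.

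*The ceiling.* By Proposition 6.2 and Lemma 6.1(b),
$$Q^*\le\int_0^\infty\frac{\lambda\mathbb E[S_{\bar x}^2]}{2x^2(k-a_x)}\,dx .$$
From (9.1),
$$\lambda\mathbb E[S_{\bar x}^2]\le\lambda_0\min\{1,x\}^2+\frac{2a_1}{\ln H}\min\{x^2,x,H\},$$
$$k-a_x\ge\max\Big\{\Delta,\ \sqrt k-a_1\frac{1+\ln^+x}{\ln H}\Big\}.$$

Fix $k$ and let $H\to\infty$. By dominated convergence, the first term contributes at most $\lambda_0/\sqrt k+o(1)$ to the integral. The second term contributes $o(1)$ outside $[1,H]$. Inside $[1,H]$, the substitution $y=a_1\ln x/\ln H$ bounds its contribution by
$$\int_0^{a_1}\frac{dy}{\sqrt k-y}+o(1)=\beta k+\ln\sqrt k+o(1).$$
We may therefore fix $H=H(k)$ so that $Q^*\le\beta k+2\sqrt k$ and the Pareto stream has arrival rate at most $1/2$.

*The optimum.* Suppose some policy has $Q^\pi\le dk$. Apply the drought bound with $\tau=1$. Let $V^0$ be the part of $V_1$ due to the jobs of size 1. It is a sum of $\mathrm{Poisson}(\lambda_0)$ independent uniform variables on $[0,1]$, so $\mathbb E[V_1]\ge\lambda_0/2$. Independently of $V^0$, no Pareto job arrives in $(0,1]$ with probability at least $1/2$. Hence
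$$e^{-\beta k}\ge\tfrac12\,\mathbb P\big(V^0\le\lambda_0/2-dk-1\big). \tag{9.2}$$

The log moment generating function of $V^0$ is $\lambda_0\Lambda(\theta)$, where $\Lambda(\theta)=\int_0^1(e^{\theta v}-1)\,dv$. We have $\Lambda'(-1)=1-2/e$, and the rate function at this point equals
$$-\Lambda'(-1)-\Lambda(-1)=3/e-1.$$
Since $1/2-d>1-2/e$, Cramér's theorem [20] shows that the probability in (9.2) is at least $e^{-(3/e-1)k-o(k)}$. This contradicts (9.2) for large $k$.

Thus $Q^{\rm OPT}\ge dk$ for large $k$, and
$$\frac{T^{\rm OPT}}{L^*}\ge\frac{a+dk}{a+\beta k+2\sqrt k}\longrightarrow\frac{1+d}{1+\beta}>r .\qquad\square$$

## 10. Numerical Values and Discussion

### 10.1 Numerical values

The formula in Theorem 4.2 gives the following values.

| $\rho$ | $\to0$ | 0.25 | 0.5 | 0.75 | $\to1$ |
|---|---|---|---|---|---|
| $\gamma(\rho)$ | $e$ | 5.9 | 15.7 | 73 | $\sim3\sqrt3/(1-\rho)^2$ |

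So the dependence on both $k$ and $1-\rho$ in Theorem 4.1 is best possible, although the constant 40 is not optimized.

Theorem 4.1 says nothing when $k\le40$, but Theorem 4.4(a) applies to small systems. Letting $\rho\uparrow1-1/k$ there gives instances with the following ratios.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| load just below | 1/2 | 2/3 | 3/4 | 4/5 |
| $T^{\rm OPT}/L^*$ at least | 1.103 | 1.109 | 1.106 | 1.102 |

### 10.2 Scope

The ceiling applies to relevant work bounds that hold for all stable policies, including those that idle servers. The bounds of [1] are of this kind. It does not apply to arguments that use special properties of an optimal policy, or that require one policy to perform well at several thresholds at once. Our results also assume known job sizes.

## 11. Conclusion

Minimizing relevant work separately at each threshold can miss most of the cost of having $k$ servers. At fixed load it captures only an $O(1/k)$ share of the optimal waiting time, for every size distribution. For every $k\ge2$ and every load below $1-1/k$, its share can be made arbitrarily small.

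Two questions remain open: the exact worst case of $T^{\rm OPT}/L^*$, and whether the best of the ceiling, overflow and drought bounds is always within a constant factor of the optimal mean waiting time.

## Appendix A. Proofs for Section 8

We prove Lemma 8.2 by computing $\mathbb P_j(\sup_t\int_0^tZ>b)$ for all $j\in\mathbb Z$ and $b\ge0$.

For $|w|<1$, the tree function $\mathcal T(w)=\sum_{n\ge1}n^{n-1}(w/e)^n/n!$ satisfies $|\mathcal T|<1$ and $\mathcal Te^{1-\mathcal T}=w$ [19]. With $c_n=n^ne^{-n}/n!$, differentiation gives
$$\sum_{n\ge1}c_nw^n=\frac{\mathcal T}{1-\mathcal T},\qquad\sum_{n\ge1}nc_nw^n=\frac{\mathcal T}{(1-\mathcal T)^3}. \tag{A.1}$$

Put
$$c=\sqrt{\frac{1-\rho}{1+\rho}},\qquad\ell(y)=\ln y+\frac{1-\rho+\rho/y-y}{1+\rho},\qquad\omega=e^\ell .$$
Then $\omega$ is analytic for $y\neq0$, $\ \ell(1)=0$, and
$$\ell'(y)=\frac{(y-\rho)(1-y)}{(1+\rho)y^2}.$$
On the annulus $\rho\le|y|\le\sqrt\rho$ we have $|\omega(y)|\le\omega(|y|)<1$. So for $b\ge0$ the following series converges uniformly on a neighborhood of that annulus, and defines Laurent coefficients $h_j(b)$:
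$$G(y,b)=c\sum_{n\ge1}c_n\,e^{-(1+\rho)b/n}\,\omega(y)^n=\sum_{j\in\mathbb Z}h_j(b)\,y^j .$$

Termwise differentiation gives $y\,\partial_y\partial_bG=(\rho/y+y-1-\rho)G$. Comparing coefficients,
$$j\,h_j'=\rho h_{j+1}+h_{j-1}-(1+\rho)h_j . \tag{A.2}$$
Cauchy's estimate on $|y|=\sqrt\rho$ gives $|h_j(b)|\le C\rho^{-j/2}$, uniformly in $b$.

**Step 1: $h_j(0)=1$ for $j\ge1$.** By (A.1), $G(y,0)=c\,\zeta/(1-\zeta)$, where $\zeta(y)=\mathcal T(\omega(y))$. We continue $\zeta$ analytically to $|y|\ge\sqrt\rho$.

The Schwarz–Christoffel map $\chi(\zeta)=\ln\zeta+1-\zeta$ takes the upper half-plane conformally onto
$$\Omega=\{w:\operatorname{Im}w<\pi\}\setminus(-\infty,0].$$
We claim that $\ell(y)\in\Omega$ whenever $y=se^{i\vartheta}$ with $s\ge\sqrt\rho$ and $0<\vartheta<\pi$. First,
$$\operatorname{Im}\ell=\vartheta-\frac{(s+\rho/s)\sin\vartheta}{1+\rho}<\pi .$$
This expression vanishes only on the smooth curve $s+\rho/s=(1+\rho)\vartheta/\sin\vartheta$, which runs from $1$ to $\infty$. Along this curve $\ell$ is real and $\ell'\ne0$, so $\ell$ is strictly monotone. Its limits at the two ends are $0$ and $+\infty$, so it is positive. This proves the claim.

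The function $\chi^{-1}\circ\ell$ agrees with $\zeta$ just above the point $\sqrt\rho$, and hence along the upper semicircle. As $y$ approaches a real point with $|y|>\sqrt\rho$, $\ell(y)$ approaches a finite boundary point of $\Omega$. Therefore $\operatorname{Im}\chi^{-1}(\ell(y))\to0$.

Schwarz reflection now extends $\zeta$ to all of $|y|\ge\sqrt\rho$. The extension satisfies $\zeta e^{1-\zeta}=\omega$, and it is real exactly when $y$ is real. It follows that $\zeta(y)=1$ exactly when $y=1$.

Expanding $\chi(\zeta)=\ell$ at $y=1$ gives $\zeta'(1)^2=-\ell''(1)=c^2$. Since $\zeta$ preserves the upper half-plane, $\zeta'(1)=c$. As $|y|\to\infty$ we have $|\ell|\to\infty$, so $\zeta$ stays away from 1. Consequently
$$\frac{c\,\zeta}{1-\zeta}-\frac1{1-y}$$
is analytic and bounded on $|y|\ge\sqrt\rho$. Its Laurent series thus has no positive powers. Comparing coefficients on $|y|=\sqrt\rho$ proves Step 1.

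**Step 2: $h_j(b)=\mathbb P_j(\sup_t\int_0^tZ>b)$.** Let $t_b=\inf\{t:\int_0^tZ>b\}$. By (A.2), the process
$$h_{Z(t)}\Big(b-\int_0^tZ\Big),$$
stopped at $t_b$, is a local martingale. On bounded time intervals it is dominated by an exponential of a Poisson count, so it is a martingale.

If $t_b<\infty$, then $Z(t_b)\ge1$, and the stopped value is 1 by Step 1. The contribution from the event $\{t_b>t\}$ is bounded in absolute value by
$$C\,\mathbb E_j[\rho^{-Z(t)/2}]=C\rho^{-j/2}e^{-(1-\sqrt\rho)^2t}.$$
Letting $t\to\infty$ proves Step 2.

**Step 3: integration.** By monotone convergence, Step 2 and (A.1),
$$\lim_{M\to\infty}\gamma_M=\frac{\varepsilon^2}{\rho}\int_0^\infty G(\rho,b)\,db=\frac{\varepsilon^2}{\rho}\cdot\frac{c}{1+\rho}\cdot\frac{\mathcal T(\omega(\rho))}{(1-\mathcal T(\omega(\rho)))^3}.$$
Since $\omega(\rho)=\rho\,e^{2(1-\rho)/(1+\rho)}$, we have $\mathcal T(\omega(\rho))=\xi$. The right side therefore equals $\gamma(\rho)$. $\square$
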